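# Duality Without Separation for Predictively Oriented Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictively oriented (PrO) inference with the logarithmic score minimizes a mixture log loss plus a $\phi$-divergence penalty. Javeed, Kouri, Portone and White associated with this problem a dual in $n+1$ variables, characterized the absence of a duality gap, and gave a condition for dual attainment. Their proof invokes the conjugacy theorem for integral functionals and the abstract theory of perturbation duality. We give a short proof that uses neither. The $n$ multipliers attached to the observations are the reciprocals of the limiting fitted values along a minimizing sequence, and the remaining multiplier is a slope in one real variable. The only tools are the definition of convexity, completeness of the real line, calculus, and monotone convergence. The argument requires no topology on the space of densities. It also shows that, for every divergence whose generator is finite somewhere below $1$, there is never a gap and the dual optimum is attained whenever it is finite.

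*MSC2020 subject classifications.* 62F15, 90C46.

*Keywords.* Convex duality, mixture likelihood, $\phi$-divergence, reverse information projection.

## 1. Introduction

A misspecified statistical model may still predict well once its members are averaged. Predictively oriented (PrO) inference [8] exploits this by scoring the averaged model and penalizing the divergence of the mixing distribution from a prior. The resulting posterior is defined only implicitly, and it is usually approximated by variational or particle methods [8, 9].

For the logarithmic score, Javeed, Kouri, Portone and White [4] derived a dual problem with one variable per observation and one for normalization. Their main duality theorem [4, Theorem 4.2] has two parts. When the primal value is finite, it equals the dual value exactly when a perturbed value function is lower semicontinuous at the origin. If that function is finite and continuous near the origin, the dual optimum is also attained.

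Their proof computes a Lagrangian and then appeals to three general results. The first is Rockafellar's conjugacy theorem for integral functionals on decomposable spaces [10, Theorem 3C], which belongs to the theory of normal integrands and measurable selections. The other two are the normality and stability criteria of [3, Chapter III, Propositions 2.1 and 2.2]. These are the two parts of the theorem in abstract form, and they rest on biconjugation and the separation of convex sets.

We prove the theorem in full without citing any of these results. The simplification comes from treating the two kinds of multiplier separately. Once the normalization multiplier is fixed, the problem is unconstrained. The curvature of the logarithm then forces the fitted values of a minimizing sequence to converge, and the tangent plane of the loss at their limit supplies the other $n$ multipliers. It remains to choose a single real number, which we do by comparing slopes. The complete proof consists of Lemma 4.1, Proposition 4.2 and Theorem 4.3.

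The ingredients have precedents. Reciprocal fitted values are the dual variables in Lindsay's theory of the unpenalized mixture likelihood [7]. Convergence of log densities along a minimizing sequence, followed by a first-order inequality at the limit, is Li's construction of the reverse information projection [6]. Our Cauchy estimate uses the midpoint defect that Lardy, Grünwald and Harremoës [5] use for that purpose, and Csiszár [2] used a midpoint argument for the forward projection. The monotone approximation in Lemma 4.1 is an easy case of a standard device for interchange rules; see, for example, [1]. The comparison of slopes is the classical one-dimensional step in the proof of the Hahn–Banach theorem. Our contribution is to observe that Li's argument tolerates an added convex penalty, and that it then replaces the general duality theory in [4].

Section 2 fixes notation, and Section 3 states the problem and our assumptions. Section 4 proves the duality theorem and derives optimality and stability conditions from it. Section 5 records the other theorem of [4], an excess-risk bound. Section 6 gives two examples, and Section 7 closes the paper.

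## 2. Background and notation

Let $X_1,\dots,X_n$ be independent draws from a distribution $P_0$, with empirical measure $P_n$. The model is a jointly measurable family of densities $p_\theta$ indexed by a probability space $(\Theta,\mathcal T,\Pi)$, where $\Pi$ is the prior. A mixing distribution $Q$ on $\Theta$ has predictive density $p_Q=\int p_\theta\,dQ(\theta)$. The sample is fixed throughout, and we write
$$
f_i(\theta):=p_\theta(X_i)\in[0,\infty),\qquad i=1,\dots,n .
$$
We set $\mathbb R^n_{++}:=(0,\infty)^n$ and $\operatorname{dom}F:=\{F<+\infty\}$.

## 3. Problem formulation

This section recalls the primal problem of [4] and isolates the hypotheses that our proof uses.

### 3.1. PrO inference

Fix $\varepsilon>0$ and a lower semicontinuous convex function $\phi:\mathbb R\to[0,+\infty]$ that vanishes at $1$ and is infinite on $(-\infty,0)$. Its conjugate is $\phi^*(s):=\sup_t\{st-\phi(t)\}$. Mixing distributions are represented by densities $q=dQ/d\Pi$ in a vector space $\mathcal E$ of real-valued measurable functions. For $q\in\mathcal E$, define the fitted values, the penalty and the excess mass by
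$$
(Tq)_i:=\int f_iq\,d\Pi,\qquad \Phi(q):=\int\phi(q)\,d\Pi,\qquad m(q):=\int q\,d\Pi-1 .
$$
Let $g(z):=-\frac1n\sum_i\log z_i$ on $\mathbb R^n_{++}$, and let $g:=+\infty$ elsewhere. The primal problem is
$$
V:=\inf\{J(q):q\in\mathcal E,\ m(q)=0\},\qquad J(q):=g(Tq)+\varepsilon\Phi(q). \tag{P}
$$
The functional $J$ is convex, and every $q\in\operatorname{dom}\Phi$ is nonnegative almost surely. The perturbed value function is
$$
v(u,r):=\inf\{g(Tq+u)+\varepsilon\Phi(q):q\in\mathcal E,\ m(q)=r\},\qquad (u,r)\in\mathbb R^n\times\mathbb R,
$$
so that $v(0,0)=V$.

### 3.2. Standing assumptions

**Assumption 3.1 (Integrability and positivity).** The space $\mathcal E$ contains the simple functions. For every $q\in\mathcal E$ and every $i$, both $q$ and $f_iq$ are $\Pi$-integrable. Finally, $\int f_i\,d\Pi>0$ for every $i$.

This assumption is in force from now on. It gives $J(1)<\infty$, and hence $V<\infty$.

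**Remark 3.2 (Comparison of hypotheses).** Assumption 3.1 follows from [4, Assumption 3.1]. There, $\mathcal E$ is paired by integration with a space $\mathcal E^*$, both spaces contain all bounded measurable functions, and $f_i\in\mathcal E^*$. This gives our first two requirements. That assumption also provides a density $q^\circ$ with $\int f_iq^\circ\,d\Pi>0$ for all $i$, so no $f_i$ vanishes almost surely.

## 4. Duality

Section 4.1 introduces the dual problem and constructs the multipliers attached to the observations. Section 4.2 chooses the normalization multiplier, which completes the proof of the duality theorem. Section 4.3 gives a stability criterion that does not mention $v$.

### 4.1. Deriving the dual problem

For $\alpha\in\mathbb R^n_{++}$ and $\eta\in\mathbb R$, put
$$
s_{\alpha,\eta}:=\frac1\varepsilon\Big(\frac1n\sum_{i=1}^n\alpha_if_i-\eta\Big).
$$
The dual problem of [4, Proposition 4.1] is
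$$
\sup_{\alpha,\eta}G(\alpha,\eta),\qquad G(\alpha,\eta):=\frac1n\sum_{i=1}^n(1+\log\alpha_i)-\eta-\varepsilon\int\phi^*(s_{\alpha,\eta})\,d\Pi. \tag{D}
$$
Because $\phi^*(s)\ge s$ and $s_{\alpha,\eta}$ is integrable, $G$ is well defined with values in $[-\infty,\infty)$. As in [4], the problem is called *stable* if $\sup G=V$ and the supremum is attained.

The tangent plane of $g$ at $(1/\alpha_1,\dots,1/\alpha_n)$ is
$$
g_\alpha(z):=\frac1n\sum_{i=1}^n(1+\log\alpha_i-\alpha_iz_i),
$$
and $g_\alpha\le g$ on $\mathbb R^n$. The dual objective results from replacing $g$ by this plane.

**Lemma 4.1 (Dual objective).** *For all $\alpha\in\mathbb R^n_{++}$ and $\eta\in\mathbb R$,*
$$
G(\alpha,\eta)=\inf_{q\in\mathcal E}\{g_\alpha(Tq)+\varepsilon\Phi(q)+\eta m(q)\}.
$$

*Proof.* With $s=s_{\alpha,\eta}$, the expression in braces equals
$$
\frac1n\sum_{i=1}^n(1+\log\alpha_i)-\eta-\varepsilon\int\{sq-\phi(q)\}\,d\Pi. \tag{1}
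$$
This is at least $G(\alpha,\eta)$, since $sq-\phi(q)\le\phi^*(s)$.

For the reverse inequality, list the rational points of $\operatorname{dom}\phi$ as $t_1=1,t_2,\dots$, allowing repetitions. Each $t\in\operatorname{dom}\phi$ is a limit of rationals in the segment from $1$ to $t$, and $\phi\le\phi(t)$ on that segment by convexity. Hence $\phi^*(s)=\sup_j\{st_j-\phi(t_j)\}$. Let $q_k(\theta)$ be the first of $t_1,\dots,t_k$ that maximizes $s(\theta)t-\phi(t)$ among these $k$ points. Then $q_k$ is a simple function, and
$$
s\le sq_k-\phi(q_k)\uparrow\phi^*(s).
$$
By monotone convergence, the value of (1) at $q_k$ tends to $G(\alpha,\eta)$. ∎

The next result is the central step. It requires no regularity of $v$.

**Proposition 4.2 (Multipliers from fitted values).** *Let $c,\eta\in\mathbb R$ satisfy*
$$
J(q)+\eta m(q)\ge c\qquad\text{for all }q\in\mathcal E. \tag{2}
$$
*Then $G(\alpha,\eta)\ge c$ for some $\alpha\in\mathbb R^n_{++}$.*

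*Proof.* Since $J(1)<\infty$, we may raise $c$ to the infimum of the left side of (2). Write that side as $g(Tq)+H(q)$, where $H:=\varepsilon\Phi+\eta m$ is convex. Choose $q_k\in\operatorname{dom}J$ such that, with $z^k:=Tq_k$,
$$
c_k:=g(z^k)+H(q_k)\to c .
$$
Apply (2) to $(q_j+q_k)/2$. Convexity of $H$ and the identity $(a+b)/2=\sqrt{ab}\,\cosh\big(\frac12\log\frac ab\big)$ give
$$
\frac1n\sum_{i=1}^n\log\cosh\Big(\frac{\log z^j_i-\log z^k_i}{2}\Big)\le\frac{c_j+c_k}{2}-c .
$$
The summands are nonnegative, so each sequence $(\log z_i^k)_k$ is Cauchy. Thus $z^k$ converges to some $z\in\mathbb R^n_{++}$, and $H(q_k)\to c-g(z)$. Set $\alpha_i:=1/z_i$.

Now fix $q\in\operatorname{dom}\Phi$ and $t\in(0,1)$. Since $Tq\ge0$, the point $(1-t)z+tTq$ lies in $\mathbb R^n_{++}$, where $g$ is continuous. Applying (2) to $(1-t)q_k+tq$ and letting $k\to\infty$ gives
$$
c\le g\big((1-t)z+tTq\big)+(1-t)\{c-g(z)\}+tH(q),
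$$
that is,
$$
c\le g(z)+\frac{g\big(z+t(Tq-z)\big)-g(z)}{t}+H(q).
$$
As $t\downarrow0$, this becomes $c\le g_\alpha(Tq)+H(q)$. The same inequality is trivial for $q\notin\operatorname{dom}\Phi$, so Lemma 4.1 yields $c\le G(\alpha,\eta)$. ∎

### 4.2. Stability and optimality conditions

It remains to find a number $\eta$ that satisfies (2) with $c$ equal or close to $V$. By Remark 3.2, the following result contains [4, Theorem 4.2].

**Theorem 4.3 (Duality and stability).** *Let $V=v(0,0)$ be finite.*

1. *The values of* (P) *and* (D) *agree if and only if $v$ is lower semicontinuous at $(0,0)$. Lower semicontinuity of $v(0,\cdot)$ at $0$ already suffices.*
2. *The problem is stable if $v$ is finite and continuous near $(0,0)$. It already suffices that $v(0,r)<\infty$ for one negative and one positive $r$.*

*Proof.* Lemma 4.1 and the inequality $g\ge g_\alpha$ give
$$
v(u,r)\ge G(\alpha,\eta)-\frac1n\sum_{i=1}^n\alpha_iu_i-\eta r. \tag{3}
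$$
Hence $V\ge\sup G$ and $\liminf_{(u,r)\to(0,0)}v(u,r)\ge\sup G$. If there is no gap, $v$ is therefore lower semicontinuous at the origin. The remaining claims follow from two cases.

*Case 1: $m$ takes both a negative and a positive value on $\operatorname{dom}J$.* This is exactly the weaker hypothesis in part 2. Let $q,q'\in\operatorname{dom}J$ satisfy $m(q)<0<m(q')$. Their convex combination with weights proportional to $m(q')$ and $-m(q)$ has zero excess mass, so its objective value is at least $V$. By convexity of $J$,
$$
\frac{J(q)-V}{m(q)}\le\frac{J(q')-V}{m(q')}.
$$
Let $-\eta$ be the supremum of the left side over all such $q$. This is a real number lying between the two sides for every such pair. Thus $J+\eta m\ge V$ wherever $m\neq0$, and the same holds where $m=0$ by the definition of $V$. Proposition 4.2 gives an $\alpha$ with $G(\alpha,\eta)\ge V$, so the problem is stable.

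*Case 2: $m\ge0$ throughout $\operatorname{dom}J$, or $m\le0$ throughout $\operatorname{dom}J$.* Suppose $v(0,\cdot)$ is lower semicontinuous at $0$, and fix $c<V$. There is $\delta>0$ such that $J\ge c$ wherever $|m|\le\delta$. If $|m(q)|>\delta$, put $t:=\delta/|m(q)|$. For any $q_0$ with $m(q_0)=0$, the function $(1-t)q_0+tq$ has $|m|=\delta$, so $c\le(1-t)J(q_0)+tJ(q)$. Taking the infimum over $q_0$ gives
$$
J(q)\ge V-M|m(q)|,\qquad M:=\frac{V-c}{\delta}.
$$
Therefore $J+M|m|\ge c$ on all of $\mathcal E$, and (2) holds with $\eta=M$ or with $\eta=-M$. Proposition 4.2 gives $\sup G\ge c$. Letting $c\uparrow V$ shows that there is no gap. ∎

The optimality conditions of [4, Corollary 4.3] can be read off from (1).

**Corollary 4.4 (Optimality conditions).** *Suppose that $q^\star$ solves* (P), *that $(\alpha^\star,\eta^\star)$ solves* (D), *and that there is no gap. Then*
$$
\alpha_i^\star=\frac1{(Tq^\star)_i}\quad(i=1,\dots,n),\qquad q^\star\in\partial\phi^*(s_{\alpha^\star,\eta^\star})\quad\Pi\text{-almost surely}.
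$$

*Proof.* Put $y_i:=\alpha_i^\star(Tq^\star)_i$ and $s:=s_{\alpha^\star,\eta^\star}$. Since $m(q^\star)=0$, formula (1) gives
$$
0=J(q^\star)-G(\alpha^\star,\eta^\star)=\frac1n\sum_{i=1}^n(y_i-1-\log y_i)+\varepsilon\int\{\phi(q^\star)+\phi^*(s)-sq^\star\}\,d\Pi .
$$
The summands and the integrand are nonnegative. Hence $y_i=1$, and the integrand vanishes almost surely. Wherever it vanishes, every real $\sigma$ satisfies
$$
\phi^*(\sigma)\ge\sigma q^\star-\phi(q^\star)=\phi^*(s)+q^\star(\sigma-s),
$$
which is the asserted inclusion. ∎

For the Kullback–Leibler (KL) penalty, $\phi^*(s)=e^s-1$. The corollary then says that $q^\star$ is proportional to $\exp\{(n\varepsilon)^{-1}\sum_i\alpha_i^\star f_i\}$, as in [4, Corollary 4.5].

### 4.3. Practical stability conditions

For the usual divergences, including KL, reverse KL, $\chi^2$, Hellinger and total variation, no property of $v$ needs to be checked.

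**Corollary 4.5 (Automatic stability).** *Suppose $\phi(t)<\infty$ for some $t<1$. Then* (P) *and* (D) *have the same value in $[-\infty,\infty)$. This value is finite if and only if $\int\phi^*(s_{\alpha,\eta})\,d\Pi<\infty$ for some $(\alpha,\eta)$, and in that case the problem is stable.*

*Proof.* If $V=-\infty$, then $G\equiv-\infty$ by (3), and all of the integrals are infinite. It therefore suffices to prove stability when $V$ is finite.

If $\phi$ is also finite somewhere above $1$, then $\operatorname{dom}J$ contains the constants near $1$, and part 2 of Theorem 4.3 applies. Otherwise, every $q\in\operatorname{dom}J$ satisfies $q\le1$ almost surely, so $J(q)\ge g(T1)=J(1)\ge V$. Proposition 4.2 then applies with $\eta=0$ and $c=V$. ∎

This contains the stability conclusion of [4, Corollary 4.6]. That result assumes finiteness of the integral at $\eta=0$, together with a rescaling condition that forces $\phi$ to be finite on both sides of $1$.

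## 5. Predictive risk error

The second theorem of [4] does not depend on duality, and its proof is already elementary. We include that argument in condensed form for completeness and claim no novelty for it.

Write $\ell_Q:=-\log p_Q$ and $\mathcal R(Q):=\int\ell_Q\,dP_0$. Let $\mathcal Q_\rho$ consist of the mixing distributions having a density $q\in\mathcal E$ with $\Phi(q)\le\rho$, and let $\mathcal Q_\infty:=\bigcup_{\rho<\infty}\mathcal Q_\rho$. Suppose that $\mathcal R^\star:=\inf_{\mathcal Q_\infty}\mathcal R$ is finite. Define
$$
A(\rho):=\inf_{\mathcal Q_\rho}\mathcal R-\mathcal R^\star,\qquad \Delta:=\sup_{Q\in\mathcal Q_\infty}\Big|\int\ell_Q\,dP_n-\mathcal R(Q)\Big|,
$$
where $\infty-\infty$ is read as $0$.

**Theorem 5.1 (Excess predictive risk [4]).** *Let $\widehat Q$ be a mixing distribution whose density $\widehat q\in\mathcal E$ satisfies $J(\widehat q)\le V+\xi$ for some $\xi\ge0$. Then*
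$$
\mathcal R(\widehat Q)-\mathcal R^\star\le\mathcal R(\widehat Q)-\mathcal R^\star+\varepsilon\Phi(\widehat q)\le2\Delta+\inf_{\rho\ge0}\{A(\rho)+\varepsilon\rho\}+\xi .
$$

*Proof.* The first inequality holds because $\Phi\ge0$. For the second, assume $\Delta<\infty$. We have $\widehat Q\in\mathcal Q_\infty$ because $J(\widehat q)<\infty$. Any $Q\in\mathcal Q_\rho$ with density $q$ satisfies $g(Tq)=\int\ell_Q\,dP_n$, and so
$$
\mathcal R(\widehat Q)+\varepsilon\Phi(\widehat q)\le J(\widehat q)+\Delta\le J(q)+\Delta+\xi\le\mathcal R(Q)+\varepsilon\rho+2\Delta+\xi .
$$
Subtract $\mathcal R^\star$ and take the infimum over $Q$ and $\rho$. ∎

## 6. Examples

The first example shows that the hypothesis on $\phi$ in Corollary 4.5 cannot be dropped. The second is a classical problem covered by that corollary but not by [4, Corollary 4.6].

### 6.1. One-sided penalty example

Let $n=1$, let $\Pi$ be uniform on $(0,1)$, and take $\mathcal E=L^\infty(\Pi)$. For $\beta\in[0,1)$, let $f_1(\theta)=(1-\beta)\theta^{-\beta}$. This is the likelihood of $X_1=0$ under an exponential distribution with rate $f_1(\theta)$. Set $\phi(t)=(t-1)^2$ for $t\ge1$ and $\phi(t)=+\infty$ otherwise.

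The only probability density with finite penalty is $q=1$, so $V=0$. Since $\phi^*(s)=s+\frac14(s_+)^2$, where $s_+:=\max\{s,0\}$,
$$
G(\alpha,\eta)=1+\log\alpha-\alpha-\frac1{4\varepsilon}\int(\alpha f_1-\eta)_+^2\,d\Pi .
$$
There are three regimes.

- If $\beta=0$, then $G(1,1)=0$ and the problem is stable.
- If $0<\beta<\frac12$, then $f_1$ is unbounded and square integrable. Hence $G<0$ everywhere, while $G(1,\eta)\to0$ as $\eta\to\infty$. There is no gap, but the dual optimum is not attained.
- If $\beta\ge\frac12$, then $G\equiv-\infty$ and the gap is infinite.

### 6.2. Unpenalized mixture example

Let the $f_i$ be bounded, take $\mathcal E=L^1(\Pi)$, and let $\phi=0$ on $[0,\infty)$. Then $\phi^*$ is zero on $(-\infty,0]$ and infinite on $(0,\infty)$. The integral in (D) is infinite whenever $\eta=0$, so the condition in [4, Corollary 4.6] fails. For each $\alpha$, however, it vanishes when $\eta$ is large, and Corollary 4.5 gives stability.

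Finiteness of $G$ forces $\eta>0$. Replacing $\alpha$ by $\eta\alpha$ splits off the term $1+\log\eta-\eta$, whose maximum is $0$. Therefore
$$
V=\max\Big\{\frac1n\sum_{i=1}^n\log\alpha_i:\ \alpha\in\mathbb R^n_{++},\ \ \frac1n\sum_{i=1}^n\alpha_if_i\le1\ \ \Pi\text{-almost surely}\Big\}.
$$
This is Lindsay's dual problem [7], in the form appropriate to mixing distributions dominated by $\Pi$.

## 7. Conclusion

The duality theorem of [4] follows from a monotone approximation, a midpoint estimate and a comparison of slopes. The multipliers attached to the observations exist whenever the relaxed problem in (2) is bounded below. Any duality gap or failure of dual attainment at a finite primal value therefore comes from the normalization constraint, and it can occur only when the penalty forbids densities below $1$. The logarithm enters the construction mainly through its differentiability and its midpoint defect, so it is natural to ask which other scoring rules admit the same treatment.
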